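# Polynomial-Time Approximation Schemes for Max-Min Allocation with a Fixed Number of Gross Substitutes Utilities

Claude

*Autonomous unpublished manuscript*

We study the division of indivisible items among $m$ consumers with gross substitutes utilities given by value oracles, where $m$ is part of the input. We show that maximizing the smallest utility admits a deterministic polynomial-time approximation scheme (PTAS) when the number of distinct utility functions is fixed. In particular, there is a PTAS for the maximin share of any gross substitutes utility. More generally, consider a fixed number of consumer types, each with an M$^\natural$-concave utility, a target value, and a fixed number of budgets. If all targets can be met within the budgets, we find an allocation in which every consumer obtains a fraction $1-\varepsilon$ of her target and exceeds no budget by more than a factor $1+\varepsilon$. Neither loss can be avoided unless P = NP. We also obtain a PTAS for the Nash welfare of consumers who share one monotone gross substitutes utility. The degree of the polynomial running time grows very rapidly with $1/\varepsilon$.

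*Key words:* gross substitutes utility; discrete concave function; max-min allocation; maximin share; budget constraints; polynomial-time approximation scheme

---

## 1. Introduction.

We study the problem of dividing a set $N$ of $n$ items into $m$ bundles so that the worst bundle is as good as possible:

$$\text{Maximize } \min_{1\le i\le m} f(X_i)\quad\text{subject to } X_1,\dots,X_m\subseteq N \text{ pairwise disjoint}. \tag{1}$$

Here $f$ is a utility function with $f(\emptyset)=0$, and $m$ is part of the input. In scheduling, (1) is called machine covering. In economics, its optimal value is the *maximin share* of a consumer with utility $f$ [6].

For additive $f$ the problem is strongly NP-hard, and Woeginger [29] gave a PTAS. Jansen and Maack [14] gave an efficient PTAS for a fixed number of distinct additive utilities. For matroid rank functions, (1) is solvable exactly [2]. For monotone submodular $f$, constant-factor approximations are known (see [17] and the recent paper [5]), and the ratio $1-1/e-\varepsilon$ is attainable for constant $m$ [7]. Bérczi et al. [3] balance the weights of the bases in a partition of a matroid, up to an additive error of the order of the largest element weight. Such an error is too large when single items carry a constant fraction of the optimum. To our knowledge, no PTAS for (1) was known even for weighted matroid rank functions or for assignment valuations. We give one for all gross substitutes utilities.

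**Gross substitutes and M$^\natural$-concavity.** The gross substitutes (GS) condition of Kelso and Crawford [16] says that raising some prices never forces a consumer to give up an item whose price is unchanged. We work with an equivalent exchange property. A function $f:\mathcal F\to\mathbb R$ on the independent sets of a matroid, extended by $-\infty$ outside $\mathcal F$, is *M$^\natural$-concave* [23] if the following holds.

**(M$^\natural$-EXC)** For all $X,Y\in\mathcal F$ and $u\in X\setminus Y$, either

(i) $f(X)+f(Y)\le f(X-u)+f(Y+u)$, or

(ii) $f(X)+f(Y)\le f(X-u+v)+f(Y+u-v)$ for some $v\in Y\setminus X$.

For $\mathcal F=2^N$ these are exactly the GS utilities [10]. Utilities are given by value oracles and all data are rational. "Polynomial time" means polynomial in $n$ and the largest encoding length of an input number or a utility value.

**Budget constraints.** Our starting point is a theorem of Shioura on a single consumer.

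**Theorem 1.1** ([27, Th. 1.3]). *For fixed $k$ and $\varepsilon>0$, an M$^\natural$-concave function $f$ with $f(\emptyset)=0$ can be maximized within a factor $1-\varepsilon$, subject to $k$ budget constraints with nonnegative costs, in deterministic polynomial time.*

We ask whether this tractability survives when arbitrarily many consumers compete for the items. Suppose there are $t$ *types* of consumers. Type $j$ has $m_j$ consumers, an M$^\natural$-concave utility $f_j:\mathcal F_j\to\mathbb R$ with $f_j(\emptyset)=0$, and a target $T_j>0$. It also has a cost vector $c_j(v)\in\mathbb R_+^k$ for each item $v$, and a budget vector $B_j\in\mathbb R_+^k$. The *budgeted allocation problem* is as follows.

**(BA)** Find pairwise disjoint bundles, one for each consumer, such that each bundle $X$ of type $j$ satisfies $X\in\mathcal F_j$, $f_j(X)\ge T_j$, and $c_j(X)=\sum_{v\in X}c_j(v)\le B_j$.

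**Our main result.**

**Theorem 1.2.** *Fix $t\ge1$, $k\ge0$, and $0<\varepsilon<1$. There is a deterministic polynomial-time algorithm which either reports correctly that* (BA) *has no solution, or finds pairwise disjoint bundles for all consumers such that each bundle $X$ of type $j$ satisfies*

$$X\in\mathcal F_j,\qquad f_j(X)\ge(1-\varepsilon)T_j,\qquad c_j(X)\le(1+\varepsilon)B_j .$$

The proof is given in Section 5. The next two theorems are derived from the case $k=0$ in Appendix A. The second was known for additive utilities [24].

**Theorem 1.3.** *For every fixed $t$, maximizing the minimum utility of any number of consumers having at most $t$ distinct M$^\natural$-concave utilities, each vanishing at $\emptyset$, admits a deterministic PTAS. In particular,* (1) *admits a PTAS for GS utilities.*

**Theorem 1.4.** *For a monotone GS utility $f$ with $f(\emptyset)=0$, maximizing the Nash welfare $(\prod_{i=1}^m f(X_i))^{1/m}$ over partitions of $N$ admits a deterministic PTAS, with $m$ part of the input.*

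**Remark 1.1.** Unless P = NP, the restrictions in Theorem 1.2 cannot be dropped.

- Meeting additive targets exactly would solve 3-PARTITION. So would respecting one budget exactly, with $f(X)=|X|$, target $3$, and $\varepsilon<1/3$.
- With an unbounded number of additive utilities, no ratio better than $1/2$ is possible [4].
- For submodular utilities, (1) has no PTAS even with $m=2$. Given a set system, let $f(X)$ count the sets that meet $X$, and apply the inapproximability of set splitting on satisfiable instances [13].

The exponent of our running time involves hypergraph Ramsey numbers, and we make no claim of practical efficiency. □

The main difficulty is that *every* consumer must be served. Rounding a linear relaxation cannot achieve this by itself, however large $m$ is.

**Example 1.1.** Color the edges of $K_4$ by its three perfect matchings, and replace each edge by $q$ parallel copies. Each of $2q$ consumers wants a forest with three edges and has a budget of one edge per color. The only such forests are the four stars. If the star at $u$ is used $s_u$ times, then $s_u+s_v=q$ for all $u\ne v$. A fractional solution therefore always exists, but an integral one exists only for even $q$. For $\varepsilon<1/3$ the relaxed requirements coincide with the exact ones, so the algorithm must detect this parity. □

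We split each bundle into a *head*, consisting of boundedly many items, and a *tail*, consisting of items with small costs and small marginal values. M$^\natural$-concavity implies that a tail keeps almost all of its value when attached to any other head of the same size. The algorithm has four steps.

**Step 1:** Guess boundedly many heads of a solution. They form *absorbers*, which can turn a bounded number of leftover items into additional heads.

**Step 2:** Solve a linear relaxation for the remaining heads and all tails, using Theorem 1.1 for separation.

**Step 3:** Describe the fractional heads by boundedly many matroids, and round all but boundedly many of these heads.

**Step 4:** Absorb the leftover items, round the tails, and attach tails to heads.

Steps 1 and 3 rest on one structural property of GS utilities (Lemma 3.5). Every long list of heads contains many whose items can be recombined almost without loss.

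Several ideas are borrowed. The relaxation is a configuration LP as in [1]. Absorbers come from hypergraph matching theory [25]; algorithms that detect divisibility obstacles in dense hypergraphs appear in [15]. Combining Ramsey's theorem with the absence of long "ladders" is a method of stability theory (see [19]). Step 3 uses iterative relaxation [18]. Lemma 2.3 combines the dimension counting of [11, 27] with the Stromquist–Woodall theorem, which was applied to budgeted matchings in [11]. A related reduction of matroid intersection to graphs of degree two appears in [30].

**Organization of this paper.** Section 2 collects tools. Heads are studied in Section 3 and tails in Section 4. Section 5 presents the algorithm.

## 2. Preliminaries.

### 2.1 Definitions and notation.

We write $[r]=\{1,\dots,r\}$, $\chi_X$ for the characteristic vector of $X$, and $f(S\mid C)=f(S\cup C)-f(C)$. Inequalities between vectors, and the operations $\vee$ and $\wedge$, are componentwise. A function $f:2^N\to\mathbb R$ is *normalized* if it is M$^\natural$-concave and monotone, $f(\emptyset)=0$, and $f(\{v\})\le1$ for all $v$. Such an $f$ is submodular [21, Th. 6.19], so $0\le f(X)\le|X|$.

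For $p\in\mathbb R^N$, let $V(p)=\max_X\{f(X)-p(X)\}$, and let $D(p)$ be the family of maximizers. The *concave closure* $\bar f(x)$ is the maximum of $\mathbb E f(X)$ over random sets with $\mathbb E\chi_X=x$. If $f$ is monotone, then so is $\bar f$, and LP duality gives

$$\bar f(x)=\min_{p\in\mathbb R^N}\{V(p)+p^\top x\}=\min_{p\ge\mathbf 0}\{V(p)+p^\top x\}. \tag{2}$$

For a minimizer $p$ we have $x\in\operatorname{conv}D(p)$, and $\bar f(x')=V(p)+p^\top x'$ for all $x'\in\operatorname{conv}D(p)$.

### 2.2 M$^\natural$-concave functions and valuated matroids.

**Theorem 2.1.** *Let $f$ be M$^\natural$-concave.*

(i) ([23]; [27, Lem. C.1]) *If $|X|\le|Y|$, then alternative* (ii) *of* (M$^\natural$-EXC) *holds.*

(ii) ([22]) *For $I\subseteq X\setminus Y$ there is $J\subseteq Y\setminus X$ with $|J|\le|I|$ and*
$$f(X)+f(Y)\le f((X\setminus I)\cup J)+f((Y\setminus J)\cup I).$$

(iii) ([27, Ths. 2.3, 2.5]) *The polytope $\operatorname{conv}D(p)$ is an integral g-polymatroid. For all $p,q$ and $\lambda\ge0$,*
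$$V(p)+V(q)\ge V((p-\lambda\mathbf1)\vee q)+V(p\wedge(q+\lambda\mathbf1)).$$

(iv) ([27, Th. 2.1, Prop. A.1]) *A maximizer of $f$ can be found in polynomial time. The function $X\mapsto\max\{f(Y)\mid Y\subseteq X,\ Y\in\mathcal F\}$ is monotone and M$^\natural$-concave on $2^N$.*

By a *valuated matroid* we mean a real function $w$ on all $r$-subsets of a set $E$ that always satisfies alternative (ii) of (M$^\natural$-EXC). Adding a linear function preserves this property, and the maximizers of $w$ are the bases of a matroid. We define $V$ and $D$ for $w$ as for $f$.

Often $E$ is partitioned into $r$ nonempty classes, called *roles*. A set is *rainbow* if it has exactly one element of each role. For $\pi\in\mathbb R^r$, let $\pi(Y)$ be the sum of $\pi_s$ over the roles $s$ of the elements of $Y$, with multiplicity, and put $\hat\pi=\pi_1+\dots+\pi_r$.

**Lemma 2.1.**

(i) *If $f$ is normalized and $\iota:E\to N$ is any map, then $Y\mapsto f(\iota(Y))$ is a valuated matroid on the $r$-subsets of $E$.*

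(ii) *For a valuated matroid $w$ with roles, there is $\pi\in\mathbb R^r$ such that $w(Y)\le\pi(Y)$ for all $Y$, and $\hat\pi$ is the maximum value of a rainbow set.*

(iii) *Let $w$ be a valuated matroid and $X\in D(q)$. If the price of one element $e$ is lowered (resp., raised), then the new family of maximizers contains $X$ or a set $X+e-u$ (resp., $X-e+u$).*

*Proof.* (i) We check (M$^\natural$-EXC) on $2^E$ and then apply Theorem 2.1 (i). If $\iota(u)\in\iota(X-u)$, alternative (i) holds by monotonicity. Otherwise, if $\iota(u)=\iota(v)$ for some $v\in Y$, exchange $u$ and $v$. In the remaining case, apply (M$^\natural$-EXC) to $\iota(X)$, $\iota(Y)$, $\iota(u)$, and use monotonicity.

(ii) Let $R$ be a best rainbow set. By the valuated matroid intersection theorem [20], there is $p$ such that $R$ maximizes $w-p$ over all $r$-sets and maximizes $p$ over rainbow sets. Let $\pi_s$ be the largest price in role $s$. Then $w(Y)-\pi(Y)\le w(Y)-p(Y)\le w(R)-\pi(R)$. Now add $(w(R)-\pi(R))/r$ to each $\pi_s$.

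(iii) Let $X'$ be a new maximizer closest to $X$. Suppose $|X\setminus X'|\ge2$. Apply the exchange property to an element other than $e$, taken from the side of the symmetric difference that contains $e$, if there is one. This gives a pair $u\in X\setminus X'$, $v\in X'\setminus X$ avoiding $e$. As $X\in D(q)$, the set $X'+u-v$ is also a new maximizer, a contradiction. So $|X\setminus X'|\le1$. If $X'\neq X$, the price change made $X'$ strictly better than $X$, which determines how $e$ moves. □

### 2.3 Generalized polymatroids.

We use standard facts on bounded integral g-polymatroids [8, 9]. They include matroid base polytopes. They are closed under direct products, positive integer multiples, faces, and nonempty intersections with integral boxes. Appending a coordinate equal to minus the sum of the others turns them into base polytopes. A base polytope is the product of its projections onto its connected components, and its affine hull is obtained by fixing the sum over each component.

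Linear optimization takes polynomial time on all polytopes below; for $\operatorname{conv}D(p)$, perturb $p$ and use Theorem 2.1 (iv). By [12], we can therefore compute vertices of their intersections, affine hulls of faces, and minimizers in (2).

**Lemma 2.2.** *Let $Q$ be an integral g-polymatroid and $z\in Q\cap[0,1]^E$. There are disjoint sets of fractional coordinates of $z$, called* blocks, *each of size at least two, with the following properties.*

(i) *Every sufficiently small change of the fractional coordinates that preserves the block sums keeps $z$ in $Q$.*

(ii) *A block of size two has sum $1$. There is an integral rounding of $z$ in $Q$, and it stays in $Q$ if the blocks of size two are independently reset to $(1,0)$ or $(0,1)$.*

*Proof.* Take the minimal face containing $z$ of $Q\cap\{\lfloor z\rfloor\le x\le\lceil z\rceil\}$, and turn it into a base polytope. This polytope is integral, so no fractional coordinate of $z$ forms a component by itself. Let the blocks be the components of size at least two that avoid the appended coordinate. Both claims follow from the product structure. □

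The next lemma rounds several vectors at once while nearly preserving a few linear functions. We write $\|g\|_\infty$ for the largest absolute value of a coefficient of $g$.

**Lemma 2.3.** *Let $Q_1,\dots,Q_h\subseteq\mathbb R_+^N$ be integral g-polymatroids, and let $z^j\in Q_j$ satisfy $\sum_jz^j\le\mathbf1$. Let $g_1,\dots,g_d$ be linear functions of $z=(z^1,\dots,z^h)$, and put $\Delta=40d^2$. For fixed $d\ge1$, we can find in polynomial time sets $Y_j\subseteq\operatorname{supp}z^j$ with $\chi_{Y_j}\in Q_j$ such that at most $\Delta$ items lie in more than one $Y_j$, and*

$$|g_i(\chi_{Y_1},\dots,\chi_{Y_h})-g_i(z)|\le\Delta\|g_i\|_\infty\qquad(i\in[d]).$$

*Proof.* Let $Q=\prod_jQ_j$. Keeping the values $g_i(z)$ and the zero coordinates fixed, move $z$ to a vertex of the polytope defined by $z\in Q$ and $\sum_jz^j\le\mathbf1$. Call the blocks of Lemma 2.2 *$Q$-blocks*. If the constraint of an item is tight, its fractional coordinates, if any, form an *item block*, which has size at least two. Since $z$ is a vertex, the directions on the fractional coordinates that preserve all block sums form a space of dimension at most $d$. So the number of fractional coordinates exceeds the number of blocks by at most $d$.

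Each fractional coordinate has two *incidences*, one for each kind of block. An incidence is *regular* if the coordinate lies in a block of that kind of size two. The preceding bound gives

$$\#\{\text{incidences in no block}\}+\sum_{\text{blocks }A}(|A|-2)\le2d,$$

so at most $6d$ incidences are irregular. The blocks of size two link the fractional coordinates into alternating paths and cycles. Each path accounts for two irregular incidences, so there are at most $3d$ paths. The cycles give independent directions that preserve all block sums, so there are at most $d$ cycles.

List the $Q$-blocks along one path or cycle as $(e_1,e_1'),\dots,(e_l,e_l')$, where $\{e_i',e_{i+1}\}$ is an item block. All $z(e_i)$ have a common value $\alpha$. For $I\subseteq[l]$, round $e_i$ up if $i\in I$, and round $e_i'$ up otherwise. This changes a linear function $g$ by $\sum_{i\in I}u_i-\alpha\sum_iu_i$, where $u_i=g(e_i)-g(e_i')$.

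Spread the positive and the negative part of $u_i$ uniformly over $[i-1,i]$. Doing this for each of the $d$ functions gives $2d$ nonatomic measures on $[0,l]$. By the Stromquist–Woodall theorem [28], some union of at most $2d$ intervals contains exactly the fraction $\alpha$ of each measure. Rounding its endpoints gives a union $I$ of at most $2d$ integer intervals for which each $g$ changes by at most $8d\|g\|_\infty$. We find such an $I$ by enumeration.

Do this on all paths and cycles, and round the at most $6d$ remaining fractional coordinates by Lemma 2.2 (ii). Each $g$ changes by at most $(32d^2+6d)\|g\|_\infty$. An item is used more than once only at an irregular incidence or at the start of an interval. Hence there are at most $6d+8d^2$ such items. □

## 3. Heads.

In this section $f$ is normalized, and $r\ge1$ and $\eta>0$ are fixed. A *head* is an $r$-tuple $H=(H(1),\dots,H(r))$ of items, possibly with repetitions. Its *value* $f(H)$ is the value of its set of entries. We identify $H$ with the rainbow subset $\{(H(s),s)\}$ of $N\times[r]$. A family of heads is *disjoint* if all its entries are distinct. We state three lemmas here and prove them in the subsections below.

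Fix a number $a$. A *batch* is a disjoint list of heads $G_1,\dots,G_{r-1}$. Its items are partitioned into the *partner sets*

$$P_s=\{G_i(s+i)\mid 1\le i\le r-1\}\qquad(s\in[r]),$$

where roles are taken modulo $r$. Thus $P_s$ has one item of each role except $s$. An *absorber* consists of $\Lambda$ disjoint batches. It *accepts $v$ in role $s$* if $f(P_s+v)\ge a-2\eta$ for each of its batches. It accepts a head if it accepts each entry in its role.

Given $r$ new items, one accepted in each role, the $r-1$ heads of a batch can be replaced by $r$ heads of value at least $a-2\eta$. An absorber can do this $\Lambda$ times.

**Lemma 3.1.** *There is $K=K(r,\eta,\Lambda)$ with the following property. Every disjoint family of heads of value at least $a$ contains at most $K$ disjoint absorbers and at most $K$ further heads, such that each remaining member is accepted by one of the absorbers.*

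Let $M$ be a matroid of rank $r$ on a subset of $N\times[r]$. A vector is *balanced in $M$* if it lies in the base polytope of $M$ and has sum $1$ on every role. By the matroid intersection theorem [26], it is then a convex combination of rainbow bases.

**Lemma 3.2.** *There is $\kappa=\kappa(r,\eta)$ with the following property. Let $z$ be a nonnegative combination of characteristic vectors of heads of value at least $a$. In polynomial time we can write $z=\sum_\beta\mu_\beta x^\beta$ with at most $\kappa$ terms, where $\mu_\beta>0$ and $x^\beta$ is balanced in a matroid $M_\beta$ on a subset of $\operatorname{supp}z$. Every rainbow base of $M_\beta$ has value at least $a-24r^3\eta$.*

**Lemma 3.3.** *Let $z\le\mathbf1$ have at most $\varphi$ fractional coordinates, and let $z/\mu$ be balanced in $M$, where $\mu>(2^r+1)r+\varphi$. Then $M$ has a rainbow base $Y$ such that $z=1$ on $Y$ and $(z-\chi_Y)/(\mu-1)$ is balanced in $M$.*

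### 3.1 Recombining heads.

We first show that a GS utility has no long ladders.

**Lemma 3.4.** *Let $P_1,\dots,P_b$ be sets of size less than $r$, and let $v_1,\dots,v_b$ be items. If $f(P_i+v_i)>f(P_i+v_j)+\xi$ for all $i<j$, where $\xi>0$, then $b\le r/\xi+1$.*

*Proof.* Let $\phi_i=\max\{f(A)\mid A\subseteq\{v_i,\dots,v_b\},\ |A|\le r\}$. Since $0\le\phi_i\le r$, it suffices to show $\phi_i>\phi_{i+1}+\xi$ for $i<b$.

Let $A$ attain $\phi_{i+1}$. The hypothesis and monotonicity give $v_i\notin P_i\cup A$. Apply (M$^\natural$-EXC) to $P_i+v_i$, $A$, and $v_i$. If alternative (ii) holds, with $v_j\in A$, then

$$f(A+v_i-v_j)-f(A)\ge f(P_i+v_i)-f(P_i+v_j)>\xi.$$

Otherwise $|A|<r$ by Theorem 2.1 (i), and

$$f(A+v_i)-f(A)\ge f(P_i+v_i)-f(P_i)\ge f(P_i+v_i)-f(P_i+v_b)>\xi.\qquad\square$$

For a list of heads $H_1,H_2,\dots$, a *position* is a pair $(i,s)$. It has index $i$ and role $s$, and it stands for the item $H_i(s)$. By Lemma 2.1 (i), $f$ induces a valuated matroid on the $r$-sets of positions.

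**Lemma 3.5.** *For every $b$ there is $L=L(r,\eta,b)$ such that every list of $L$ heads has a sublist of length $b$, and a vector $\pi\in[0,r]^r$, with the following properties.*

(a) *Every $r$-set $Y$ of positions of the sublist satisfies $f(Y)\le\pi(Y)$.*

(b) *Every rainbow set $Y$ of positions of the sublist with $r$ distinct indices satisfies $f(Y)\ge\hat\pi-\eta$.*

(c) *The values of the heads in the sublist differ by at most $\eta$.*

*Proof.* Put $\xi=\eta/(3r)$ and $b'=\lfloor r/\xi\rfloor+2$. Two $r$-sets of positions have the same *shape* if an order-preserving map of indices sends one to the other and preserves roles. Color each set of at most $r$ indices by the numbers $\lfloor f(Y)/\xi\rfloor$, listed by shape, for the $r$-sets $Y$ with exactly these indices. The number of colors is bounded. By Ramsey's theorem, for large $L$ there is a sublist of length at least $\max\{b,rb'\}$ on which sets of equal shape have values differing by less than $\xi$. We work in this sublist, where (c) holds.

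Take $\pi$ from Lemma 2.1 (ii). Then (a) holds and $\hat\pi\le r$. Applying (a) to $r$ positions of role $s$ gives $\pi_s\ge0$.

Let $Y$ be rainbow. Suppose that $Y'$ has the shape obtained from $Y$ by moving the position of role $s$ to a new index, larger than all others. We claim that $f(Y')\ge f(Y)-3\xi$. If not, place $b'$ sets with the shape of $Y$ in consecutive intervals of indices. Write the $i$th of them as $P_i+v_i$, where $v_i$ has role $s$. For $i<j$, the set $P_i+v_j$ has the shape of $Y'$. Hence $f(P_i+v_i)>f(P_i+v_j)+\xi$, contrary to Lemma 3.4.

Start from a best rainbow set and move each role once. By choosing the order of these moves, we reach any prescribed rainbow shape with distinct indices. The total loss is at most $3r\xi=\eta$, which proves (b). Finally, keep any $b$ heads of the sublist. □

### 3.2 Constructing absorbers.

We prove Lemma 3.1. Put $b=\Lambda(r-1)+1$, and call all members of the family *uncovered* initially. As long as $L(r,\eta,b)$ uncovered heads remain, apply Lemma 3.5 to them. Call one head $W$ of the sublist the *witness*, and arrange the others into an absorber. By (b) and (a), each partner set of this absorber satisfies

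$$f(P_s+W(s))\ge\hat\pi-\eta\ge f(W)-\eta\ge a-\eta. \tag{3}$$

Declare the heads of the absorber, and all heads that it accepts, to be covered.

Consider rounds $i<j$. The witness $W_j$ was not accepted by the $i$th absorber. So for some batch number and some role $s$, the corresponding partner set of that absorber satisfies $f(P_s+W_j(s))<a-2\eta$. Color the pair $\{i,j\}$ by this batch number and role. By (3), a monochromatic set of rounds is a ladder as in Lemma 3.4, with $\xi=\eta$. Ramsey's theorem therefore bounds the number of rounds in terms of $r$, $\eta$, and $\Lambda$. Fewer than $L(r,\eta,b)$ heads remain uncovered at the end. □

### 3.3 From fractional heads to matroids.

The sets of nearly maximum value in a valuated matroid need not be the bases of a matroid. The next lemma provides a substitute.

**Lemma 3.6.** *Let $w$ be a valuated matroid on the $r$-subsets of $E$, and let $\zeta>0$. Let $\mathcal X$ be a family of $r$-sets whose values are within $\zeta$ of the maximum, and let $x\in\operatorname{conv}\mathcal X$. Then $x\in\operatorname{conv}D(p)$ for some $p$ with $\|p\|_\infty\le(r+2)\zeta$.*

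*Proof.* Put $\omega=(r+2)\zeta$, and let $p$ minimize $V(p)+p^\top x$ over $[-\omega,\omega]^E$. By optimality, there is $y\in\operatorname{conv}D(p)$ such that $x-y$ is nonnegative where $p=-\omega$, nonpositive where $p=\omega$, and zero elsewhere. Suppose that $x\ne y$, and put $F_\alpha=\{e\mid p(e)\le\alpha\}$. Since $x(E)=y(E)$,

$$x(F_\alpha)>y(F_\alpha)\qquad(-\omega\le\alpha<\omega). \tag{4}$$

Let $\sigma(\alpha)=\max_{X\in\mathcal X}|X\cap F_\alpha|$. We claim that

$$|Y\cap F_{\alpha+2\zeta}|\ge\sigma(\alpha)\qquad\text{for all }Y\in D(p). \tag{5}$$

Put $F=F_{\alpha+2\zeta}$; we may assume $F\ne E$. At the prices $q=-2\zeta\chi_{F_\alpha}$, every maximizer has at least $\sigma(\alpha)$ elements in $F_\alpha$, since otherwise a member of $\mathcal X$ would be better. The prices $p'=p-(\alpha+2\zeta)\mathbf1$ satisfy $D(p')=D(p)$. Moreover, $p'\le q$ on $F$ and $p'>q$ outside $F$. Choose $\xi>0$ so small that $p''=p'-\xi\chi_{E\setminus F}$ is still at least $q$ outside $F$.

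Change $q$ to $p''$ one coordinate at a time. By Lemma 2.1 (iii), we can follow a maximizer whose intersection with $F$ never becomes smaller. We obtain $Y_0\in D(p'')$ with $|Y_0\cap F|\ge\sigma(\alpha)$. For $Y\in D(p')$, adding the optimality inequalities of $Y$ and $Y_0$ gives $|Y\setminus F|\le|Y_0\setminus F|$. This proves (5).

For $\alpha=-\omega+2\zeta i$ with $i=0,\dots,r$, we conclude from (4) and (5) that

$$\sigma(\alpha)\le y(F_{\alpha+2\zeta})<x(F_{\alpha+2\zeta})\le\sigma(\alpha+2\zeta).$$

So $\sigma$, which takes integer values in $[0,r]$, increases $r+1$ times. This is a contradiction. □

We now prove Lemma 3.2. Among all representations $z=\sum_Hy_H\chi_H$ with $y\ge0$ supported on heads of value at least $a$, choose one that maximizes $\sum_Hy_Hf(H)$. This is a linear program with at most $n^r$ variables.

Let $\Pi$ be the finite set of vectors in $[0,r]^r$ whose entries are multiples of $\eta$. For heads $R,H$ and $\pi\in\Pi$, say that $(R,\pi)$ *dominates* $H$ if $f(H)\ge f(R)-\eta$ and

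$$f(R[s'\leftarrow H(s)])\le f(R)+\pi_s-\pi_{s'}+3\eta\qquad(s,s'\in[r]). \tag{6}$$

Here $R[s'\leftarrow v]$ is $R$ with its entry $s'$ replaced by $v$. Greedily construct a maximal list of distinct heads from the support of $y$ in which no head is dominated by $(R,\pi)$ for an earlier $R$ and any $\pi\in\Pi$.

We claim that this list is shorter than $L=L(r,\eta,r+1)$. Otherwise, let $H_1,\dots,H_{r+1}$ and $\pi$ be given by Lemma 3.5.

Suppose first that $\hat\pi-\eta>\max_if(H_i)$. Define $H_i'(s)=H_{i+s}(s)$ for $i\in[r]$, with indices taken modulo $r$. These heads have the same sum of characteristic vectors as $H_1,\dots,H_r$. By (b), each has a larger value than every $H_i$. Shifting a little weight to them contradicts the choice of $y$.

Hence $\hat\pi\le f(H_1)+2\eta$, by (c). Now (a) gives (6) for $R=H_1$ and $H=H_2$, with $2\eta$ in place of $3\eta$. Rounding $\pi$ down into $\Pi$ costs at most $\eta$. So $H_2$ is dominated, a contradiction, and the claim follows.

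Partition the support of $y$ into at most $\kappa=L(1+|\Pi|)$ *clusters*. Each listed head forms a cluster by itself, and the other heads are grouped according to a pair $(R,\pi)$ that dominates them. Let $\mu_\beta$ be the weight of cluster $\beta$, and let $x^\beta$ be its weighted average. For a cluster with one head, use the matroid whose only base is this head.

Consider the cluster of $(R,\pi)$. Let $E\subseteq N\times[r]$ be the union of its heads, and adjoin a disjoint copy of $R$. Then $w=f-\pi$ is a valuated matroid on $E\cup R$. By (6), one exchange increases $w(R)$ by at most $3\eta$. Thus, for an $r$-set $Y$ and $e\in Y\setminus R$, the exchange property gives $e'\in R\setminus Y$ with $w(Y)\le w(Y-e+e')+3\eta$. Repeating this yields $w(Y)\le w(R)+3r\eta$.

Each head $H$ of the cluster has $w(H)\ge w(R)-\eta$, so it is within $\zeta=4r\eta$ of the maximum of $w$ on $E$. Apply Lemma 3.6 on $E$, and let $M_\beta$ have the base family $D(p)$. The vector $p$ is found by linear programming, and $x^\beta$ is balanced in $M_\beta$. For a rainbow base $Y$ and a head $H$ of the cluster,

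$$f(Y)-f(H)=w(Y)-w(H)\ge p(Y)-p(H)\ge-2r(r+2)\zeta\ge-24r^3\eta.\qquad\square$$

### 3.4 Extracting one head.

We prove Lemma 3.3. Let $\rho$ be the rank function of $M$, and let $Y$ be a random rainbow base with $\mathbb E\chi_Y=z/\mu$. Call a flat $F$ *nearly tight* if $\mu\rho(F)-z(F)<r$. For such a flat,

$$\Pr[\,|Y\cap F|<\rho(F)\,]\le\rho(F)-z(F)/\mu<r/\mu.$$

There are at most $2^r$ nearly tight flats. Otherwise, one base $Y$ would span $2^r+1$ of them by its own subsets, which is impossible.

The probability that $Y$ contains a fractional coordinate is at most $\varphi/\mu$. Hence some $Y$ has $z=1$ on all its elements and satisfies $|Y\cap F|=\rho(F)$ for all nearly tight $F$. For this $Y$, every flat satisfies $z(F)-|Y\cap F|\le(\mu-1)\rho(F)$. Indeed, this is immediate for nearly tight flats, and the other flats have slack at least $r$. The vector $z-\chi_Y$ is nonnegative and has sum $\mu-1$ on each role, which proves the lemma. □

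## 4. Tails.

Let $f$ be normalized and $\delta>0$. A set $S$ is a *$\delta$-tail of value $\tau$* if some set $C$ disjoint from $S$ satisfies

$$f(\{v\}\mid C)\le\delta\quad(v\in S),\qquad f(S\mid C)\ge\tau. \tag{7}$$

Different tails may use different sets $C$, so we need a measure of value that does not refer to $C$. Define

$$f^\circ(X)=\max_{A\subseteq X}\{f(A)-2\delta|A|\},\qquad\gamma(x)=\bar f(x)-\overline{f^\circ}(x)\qquad(x\in[0,1]^N).$$

For additive $f$, the function $\gamma$ caps the value of each item at $2\delta$. In general it retains the following properties.

**Lemma 4.1.**

(i) *For each $x$, we can find in polynomial time an integral g-polymatroid $P\subseteq[0,1]^N$ containing $x$, and an affine function $\ell$ with linear coefficients in $[0,2\delta]$, such that $\ell(x)=\gamma(x)$ and $\ell\le\gamma$ on $P$. Moreover, $\gamma$ is $2\delta$-Lipschitz in the $\ell_1$-norm.*

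(ii) *If $S$ is a random $\delta$-tail of random value $\tau$, then $\gamma(\mathbb E\chi_S)\ge\mathbb E\tau$.*

(iii) *For disjoint $H$ and $S$, we have $f(H\cup S)\ge f(H)+\gamma(\chi_S)-2\delta|H|$.*

*Proof.* (i) Put $\theta=2\delta$ and $G(p)=V(p)+p^\top x$. For $q\ge\mathbf0$ we have $\max_X\{f^\circ(X)-q(X)\}=V(q+\theta\mathbf1)$. Hence (2) gives

$$\overline{f^\circ}(x)=\min_{q\ge\mathbf0}\{V(q+\theta\mathbf1)+q^\top x\}.$$

Let $p\ge\mathbf0$ minimize $G$ globally, and let $p'$ minimize $G$ subject to $p'\ge\theta\mathbf1$. The function $G$ satisfies the inequality in Theorem 2.1 (iii). Using it with $\lambda=0$, we may replace $p'$ by $p'\vee p$. Using it with $\lambda=\theta$, we may then replace $p'$ by $p'\wedge(p+\theta\mathbf1)$. Thus $q=p'-\theta\mathbf1$ attains the minimum displayed above and satisfies $\mathbf0\le p-q\le\theta\mathbf1$. Take

$$P=\operatorname{conv}D(p),\qquad\ell(x')=V(p)-V(q+\theta\mathbf1)+(p-q)^\top x'.$$

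The asserted properties of $\ell$ follow from (2). At an interior point where both closures are differentiable, the gradient of $\gamma$ is $p-q$. As $\gamma$ is continuous and piecewise affine, the Lipschitz bound follows.

(ii) Let $S$ satisfy (7), and let $A$ be arbitrary. Apply Theorem 2.1 (ii) to $X=A\cup C$, $Y=S\cup C$, and $I=X\setminus Y$. The set $(X\setminus I)\cup J$ consists of $C$ and at most $|A|$ items of $S$. Hence

$$f(A\cup C)+f(S\cup C)\le f(C)+\delta|A|+f(A\cup S\cup C).$$

By submodularity and monotonicity, it follows that

$$f(S\mid A)\ge f(S\mid A\cup C)\ge\tau-\delta|A|. \tag{8}$$

Now let $x=\mathbb E\chi_S$. There is a random set $A$, independent of $S$, with $y=\mathbb E\chi_A\le x$ and $\overline{f^\circ}(x)=\mathbb E[f(A)-2\delta|A|]$. Obtain $S'$ from $S$ by deleting each item $v$ with probability $y(v)/x(v)$. Then $S'$ is a $\delta$-tail of value $\tau-\delta|S\setminus S'|$. Also $\mathbb E|S\setminus S'|=\mathbb E|A|$ and $\mathbb E\chi_{A\cup S'}\le x$. By (8),

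$$\bar f(x)\ge\mathbb Ef(A\cup S')\ge\mathbb Ef(A)+\mathbb E\tau-2\delta\,\mathbb E|A|=\overline{f^\circ}(x)+\mathbb E\tau.$$

(iii) Theorem 2.1 (ii) with $X=I=H$ and $Y=S$ gives $J\subseteq S$ with $|J|\le|H|$ and

$$f(H)+f(S)\le f(J)+f(H\cup S)\le f^\circ(S)+2\delta|H|+f(H\cup S).\qquad\square$$

The next lemma divides a pool of items into individual tails.

**Lemma 4.2.** *Let $0<\varepsilon<1$, $d\ge2(k+1)$, and $\Delta=40d^2$. Let $m\ge1$ and $m'=m+\lfloor\varepsilon m\rfloor$. Suppose that each item of $W$ has a cost vector $c(v)\in[0,\delta]^k$. For fixed $d$, we can find in polynomial time $m$ disjoint sets $S\subseteq W$, each satisfying*

$$\gamma(\chi_S)\ge\gamma(\chi_W/m')-6\Delta\delta/\varepsilon,\qquad c(S)\le c(W)/m'+(6\Delta\delta/\varepsilon)\mathbf1.$$

*Proof.* We maintain a set $W$ and an integer $h$, starting from $h=m'$. If $h=1$, output $W$. Otherwise put $x=\chi_W/h$, and take $P$ and $\ell$ from Lemma 4.1 (i). Apply Lemma 2.3 to $x\in P$ and $(h-1)x\in(h-1)P$. Use the linear part of $\ell$ and the $k$ costs, restricted to $W$, on each of the two vectors.

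Let $Y_1,Y_2$ be the resulting sets. Output $S=Y_1$, and continue with $W'=Y_2\setminus Y_1$ and $h-1$. As $Y_2$ loses at most $\Delta$ items, Lemma 4.1 (i) gives

$$\gamma(\chi_S)\ge\gamma(x)-2\Delta\delta,\qquad\gamma\Big(\frac{\chi_{W'}}{h-1}\Big)\ge\gamma(x)-\frac{4\Delta\delta}{h-1}.$$

Similarly, each component of $c(S)$ and of $c(W')/(h-1)$ exceeds that of $c(W)/h$ by at most $\Delta\delta$ and $\Delta\delta/(h-1)$, respectively.

We stop after $m$ outputs. Every value of $h$ at which a set is output is at least $m'-m+1>\varepsilon m$. So the errors passed from step to step total at most $4\Delta\delta/\varepsilon$. Adding the error of the output step proves the bounds. □

## 5. Approximation scheme for budgeted allocation.

We prove Theorem 1.2 with the factors $1-10\varepsilon$ and $1+3\varepsilon$, where $1/\varepsilon$ is an integer greater than $10$. The theorem follows by rescaling $\varepsilon$.

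To *guess* an object means to try all of polynomially many candidates. The algorithm returns an allocation satisfying the relaxed requirements if some guess produces one, and otherwise reports infeasibility. So we assume that (BA) has a solution and analyze the correct guess. In particular, there are at most $n$ consumers.

### 5.1 Normalization and constants.

By Theorem 2.1 (iv), we may assume that each $f_j$ is monotone on $2^N$. At the end we pass to the best feasible subset of each bundle, which does not increase costs. Give type $j$ the ground set $N_j$ of items that it can afford individually, and scale so that $T_j=1$ and $B_j=\mathbf1$.

A bundle containing an item of value at least $1$ can be replaced by that item alone. We therefore split each type in two, and guess how many consumers belong to each part. One part uses only such items and has the utility $\min\{|X|,1\}$. The other part uses only the remaining items. Now every $f_j$ is normalized on $N_j$. Let $t$ denote the new number of types.

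The following constants depend only on $t$, $k$, and $\varepsilon$, and are chosen in this order:

$$\begin{aligned}
&I=(2k+4)/\varepsilon,\qquad d=(k+1)\,t\,I\,(2/\varepsilon+1)(1/\varepsilon+1)^k,\qquad\Delta=40d^2,\\
&\delta_i=2^{-i}\varepsilon^2/(10\Delta)\quad(i\in[I]),\qquad r_*=\lfloor\varepsilon/\delta_I\rfloor,\qquad\eta=\varepsilon/(24r_*^3),\\
&\mu_0=(2^{r_*}+1)r_*+4r_*+2d,\qquad\Lambda=(\mu_0+1)\max_{r\le r_*}\kappa(r,\eta).
\end{aligned}$$

### 5.2 Splitting bundles and guessing absorbers.

Fix a solution whose bundles are inclusion-wise minimal. Each bundle $X$ of type $j$ then has $1\le f_j(X)\le2$.

**Lemma 5.1.** *For each bundle $X$ of type $j$, there are $\delta\in\{\delta_1,\dots,\delta_I\}$ and $H\subseteq X$ such that $\delta|H|\le\varepsilon$, and every $v\in X\setminus H$ satisfies $f_j(\{v\}\mid H)\le\delta$ and $c_j(v)\le\delta\mathbf1$.*

*Proof.* Let $u(\delta)=\max_{A\subseteq X}\{f_j(A)-\delta|A|\}$, attained by $A_\delta$. Since $u(\delta/2)-u(\delta)\ge\delta|A_\delta|/2$, summing over the $I$ values of $\delta$ gives $\sum_\delta\delta|A_\delta|\le4$. Let $L_\delta$ consist of the items of $X$ with some cost exceeding $\delta$. Then

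$$\sum_\delta\delta|L_\delta|\le2\sum_{v\in X}\|c_j(v)\|_1\le2k.$$

So $H=A_\delta\cup L_\delta$ satisfies $\delta|H|\le\varepsilon$ for some $\delta$. The bound on marginal values follows from the optimality of $A_\delta$ and submodularity. □

Order $H$ arbitrarily as a head of size $r\le r_*$, and let $S=X\setminus H$ be its tail. Round $f_j(H)$ and $f_j(S\mid H)$ down to multiples $a$ and $\tau$ of $\varepsilon$. Round $c_j(S)$ up to a vector $b$ of multiples of $\varepsilon$. Round each $c_j(H(s))$ up to a vector $b_s$ of multiples of $\eta$. Then

$$r\delta\le\varepsilon,\qquad a+\tau\ge1-2\varepsilon,\qquad b+\sum_sb_s\le(1+2\varepsilon)\mathbf1. \tag{9}$$

The *class* of the bundle is $(j,\delta,r,a,\tau,b,b_1,\dots,b_r)$, and its *tail class* is $\nu=(j,\delta,\tau,b)$. The number of classes is bounded by a constant, and there are at most $d/(k+1)$ tail classes. We guess the number of bundles in each class. This determines the number $m_\nu$ in each tail class; tail classes with $m_\nu=0$ are ignored.

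Apply Lemma 3.1 to the heads of each class with $r\ge1$. We guess the resulting absorbers and exceptional heads, which involve boundedly many items. Let $N'$ be the set of all other items. Each remaining head of the solution is assigned to an absorber $g$ of its class that accepts it, and we guess the number $n_g$ of heads assigned to $g$.

An item $v\in N'\cap N_j$ is *admissible for $(g,s)$* if $g$ accepts $v$ in role $s$ and $c_j(v)\le b_s$.

### 5.3 Solving the relaxation.

A *column for $g$* is a head of value at least $a$ whose entries are admissible for $g$ in their roles. A *column for $\nu=(j,\delta,\tau,b)$* is a set $S\subseteq N'\cap N_j$ such that:

- every item of $S$ has cost at most $\delta\mathbf1$, and $c_j(S)\le b$;
- $S$ satisfies (7) for $f_j$, with some $C\subseteq N_j$ of size at most $r_*$.

A *relaxed* column for $\nu$ is defined in the same way, with $(1-\varepsilon)\tau$ in place of $\tau$.

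We seek nonnegative weights on the columns, with total $n_g$ for each $g$ and total $m_\nu$ for each $\nu$. Each item may be used at most once in total, counting multiplicities. The fixed solution shows that this linear system is feasible.

**Lemma 5.2.** *A solution using polynomially many columns, with the tail columns relaxed, can be found in polynomial time.*

*Proof.* By Farkas' lemma, there are no item prices $p\ge\mathbf0$ and numbers $u_g,u_\nu$ such that

$$\sum_gn_gu_g+\sum_\nu m_\nu u_\nu\ge p(N')+1$$

and each column has price at least the corresponding number $u_g$ or $u_\nu$. Run the ellipsoid method on this dual system. Head columns are checked by enumeration.

For each $\nu$ and $C$, apply Theorem 1.1 to $f_j(\cdot\mid C)$ on the items allowed in a column, under the $k+1$ constraints $c_j(S)\le b$ and $p(S)<u_\nu$. The strict inequality is converted to a weak one by clearing denominators. If some column has price less than $u_\nu$, we find a relaxed column with the same property.

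Every query therefore produces a violated inequality. The ellipsoid method ends with polynomially many inequalities that have no common solution [12]. By Farkas' lemma again, the primal system restricted to the corresponding columns is feasible. □

Let $z^\nu$ be the weighted sum of the columns for $\nu$, and put $m'_\nu=m_\nu+\lfloor\varepsilon m_\nu\rfloor$. Let $\gamma_\nu$ be the function of Section 4 for $f_j$ and $\delta$. The empty set is a tail of value $0$, so Lemma 4.1 (ii) gives

$$\gamma_\nu(z^\nu/m'_\nu)\ge\frac{1-\varepsilon}{1+\varepsilon}\,\tau\ge\tau-4\varepsilon,\qquad c_j(z^\nu)/m'_\nu\le b. \tag{10}$$

Take $P_\nu$ and $\ell_\nu$ from Lemma 4.1 (i) at the point $z^\nu/m'_\nu$, and put $Q_\nu=m'_\nu P_\nu$. The linear parts of the $\ell_\nu$ and the $k$ costs, restricted to the support of $z^\nu$, give at most $d$ linear functions of the tail vectors. We call them the *tail functions*.

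### 5.4 Rounding the heads.

For each $g$, apply Lemma 3.2 to the weighted sum of its columns. The resulting weights $\mu_\beta$ sum to $n_g$. Replace each $\mu_\beta$ by $\lfloor\mu_\beta\rfloor$, put $z^\beta=\lfloor\mu_\beta\rfloor x^\beta$, and move what remains into a *reserve* for $g$. The reserve is a nonnegative vector on the admissible pairs $(v,s)$, and it has the same integer sum $\lambda_g$ on every role. Whenever a cluster has $\mu_\beta\le\mu_0$, we move all of $z^\beta$ into the reserve and discard the cluster. The other clusters are *active*. By the choice of $\Lambda$, we always have $\lambda_g\le\Lambda$.

We maintain the following conditions.

1. For each active cluster, $z^\beta/\mu_\beta$ is balanced in $M_\beta$.
2. The reserve for $g$ is nonnegative and has sum $\lambda_g$ on every role.
3. Each $z^\nu$ lies in $Q_\nu$, and the tail functions keep their initial values.
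4. All these vectors together use each item at most once, and they avoid the items of the heads already *finished*.

As long as some cluster is active, move to a vertex of the polytope defined by conditions 1–4, keeping zero coordinates at zero.

**Lemma 5.3.** *At such a vertex, some active cluster has at most $4r_*+2d$ fractional coordinates.*

*Proof.* Let there be $h$ active clusters, with $n_1$ fractional coordinates in total. Let the reserves and tail vectors have $n_2$ fractional coordinates. We count linear equations which guarantee that a small change of the fractional coordinates, in either direction, remains feasible.

The minimal face of the base polytope of $M_\beta$ containing $z^\beta/\mu_\beta$ is itself a matroid base polytope of rank $r$. Its loops are the zero coordinates, and the other coordinates form at most $r$ components. Together with the role sums, this gives at most $2r_*$ equations for each active cluster.

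By Lemma 2.2, at most $n_2/2$ equations suffice for the reserves and the polytopes $Q_\nu$. A tight item constraint that involves a fractional coordinate involves at least two, so these constraints give at most $(n_1+n_2)/2$ equations. The tail functions give at most $d$.

At a vertex, the equations have only the zero solution. Hence

$$n_1+n_2\le2r_*h+\frac{n_2}2+\frac{n_1+n_2}2+d,$$

that is, $n_1\le4r_*h+2d$. □

Apply Lemma 3.3 to such a cluster; the base $Y$ is found by enumeration. Since $z^\beta=1$ on $Y$, condition 4 shows that $Y$ consists of $r$ distinct items used nowhere else. Declare $Y$ finished, subtract $\chi_Y$ from $z^\beta$, and decrease $\mu_\beta$ by one. Conditions 1–4 are preserved. The head $Y$ has value at least $a-24r^3\eta\ge a-\varepsilon$, and its entry of role $s$ costs at most $b_s$.

After at most $n$ repetitions no cluster is active. At this point there are exactly $n_g-\lambda_g$ finished heads for each $g$.

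### 5.5 Absorbing the reserves and attaching the tails.

Create $\lambda_g$ slots for each pair $(g,s)$, and join each slot to its admissible items. The reserves define a fractional matching that covers all slots. By the integrality of bipartite matching, their total use $z^0\in[0,1]^N$ of the items lies in the base polytope $Q_0$ of the associated transversal matroid.

Apply Lemma 2.3 to $z^0\in Q_0$ and the vectors $z^\nu\in Q_\nu$, with the tail functions. We obtain a base $Y_0$ and sets $Y_\nu$, all disjoint from the finished and guessed heads. Keep $Y_0$ unchanged. Obtain $W_\nu$ from $Y_\nu$ by deleting the at most $\Delta$ items that lie in more than one of these sets.

Match $Y_0$ to the slots. Absorber $g$ receives $\lambda_g\le\Lambda$ admissible items for each role, and turns them into $\lambda_g$ additional heads. Together with the finished and guessed heads, every class now has exactly the required number of disjoint heads. Each has $r$ items, value at least $a-\varepsilon$, and cost at most $\sum_sb_s$.

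For the tails, (10), Lemma 2.3, and Lemma 4.1 (i) give

$$\gamma_\nu(\chi_{W_\nu}/m'_\nu)\ge\tau-4\varepsilon-4\Delta\delta,\qquad c_j(W_\nu)/m'_\nu\le b+\Delta\delta\mathbf1.$$

Apply Lemma 4.2 to $W_\nu$. Since $10\Delta\delta/\varepsilon\le\varepsilon$, we obtain $m_\nu$ disjoint sets $S$ with

$$\gamma_\nu(\chi_S)\ge\tau-5\varepsilon,\qquad c_j(S)\le b+\varepsilon\mathbf1.$$

Give each consumer a head $H$ of her class (the empty set if $r=0$) and one such set $S$ of her tail class. By Lemma 4.1 (iii) and (9),

$$f_j(H\cup S)\ge(a-\varepsilon)+(\tau-5\varepsilon)-2\delta r\ge1-10\varepsilon,\qquad c_j(H\cup S)\le(1+3\varepsilon)\mathbf1.$$

There are polynomially many guesses, and each is processed in deterministic polynomial time. This proves Theorem 1.2. □

## Appendix A. Max-min utility and Nash welfare.

*Proof of Theorem 1.3.* If the optimal value OPT is zero, empty bundles are optimal. Otherwise, submodularity applied to a worst bundle of an optimal solution gives

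$$f_j(\{v\})\le\mathrm{OPT}\le n f_j(\{v\})$$

for some type $j$ and item $v$, after the utilities have been made monotone by Theorem 2.1 (iv). Try all common targets $T=f_j(\{v\})(1+\varepsilon)^i$ in these ranges, and apply Theorem 1.2 with $k=0$. One of them satisfies $\mathrm{OPT}/(1+\varepsilon)\le T\le\mathrm{OPT}$. It yields minimum utility at least $(1-2\varepsilon)\mathrm{OPT}$. □

*Proof of Theorem 1.4.* We may assume that the optimum is positive. Fix an optimal partition, and let $\mu$ be its smallest bundle value. Consider a bundle $X$ with $f(X)>16\mu$. Moving $A\subseteq X$ to a worst bundle cannot increase the Nash welfare, so

$$f(A)\,f(X\setminus A)\le\mu f(X)\qquad(A\subseteq X). \tag{11}$$

Suppose that all items of $X$ have value less than $f(X)/2$. A minimal $A$ with $f(A)\ge f(X)/4$ then has $f(A)<3f(X)/4$, and hence $f(X\setminus A)>f(X)/4$. This contradicts (11). So some $v\in X$ has $f(\{v\})\ge f(X)/2$, and (11) gives $f(X-v)\le2\mu$.

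As in the preceding proof, guess $\mu'$ with $\mu'\le\mu\le2\mu'$. Call an item *huge* if its value exceeds $32\mu'/\varepsilon$. By the previous paragraph, a bundle containing a huge item contains exactly one, and that item alone has at least a fraction $1-\varepsilon$ of the bundle's value. Every other bundle has its value in $[\mu',(32/\varepsilon+4)\mu']$.

Give the huge items to separate consumers. Round the other bundle values down to the form $\mu'(1+\varepsilon)^i$, which leaves a constant number of distinct targets. Guess their multiplicities, and apply Theorem 1.2 to the remaining items. Every consumer receives at least a fraction $1-2\varepsilon$ of her value in the optimal partition. By monotonicity, the unused items can be added to any bundle. □
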